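# Minimax Isotonic Regression with Correlated Noise Can Be as Hard as Reed–Muller Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that we observe

$$y_i=f_i+z_i,\qquad i=1,\dots,n,$$

with $f$ decreasing and of range at most one, and $z$ centered Gaussian with known covariance. For each $0<\tau<1$ we construct explicit covariances, along a sequence of sample sizes, for which the minimax mean-squared error is $n^{-1/3-\tau/36}$ up to logarithms. Fixed thresholding rules in any dictionary of up to $n^{c\log n}$ vectors, and polynomials of degree up to $c\log n$, have maximal risk at least a constant times $n^{-1/3}$. A polynomial-time estimator with risk of smaller order would decode a second-order Reed–Muller subcode at a noise level for which no polynomial-time decoder is known. This noise is not stationary. For stationary Gaussian noise, also depending on $n$, we prove a polynomial gap of the same kind over the larger class of bounded variation, with the code taken over a large prime field.

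**Key Words and Phrases:** Isotonic Regression; Correlated Noise; Wavelet Shrinkage; Minimax Risk; Computational Lower Bound; Uncertainty Principle.

## 1 Introduction

We study the regression model

$$y=f+z,\qquad f\in\mathbb R^n,\quad z\sim N(0,\Sigma), \tag{1}$$

with $\Sigma$ known. The risk is $R(\hat f,f)=n^{-1}E|\hat f-f|^2$, where $|\cdot|$ is the Euclidean norm. The signal lies in one of the classes

$$\mathcal D=\{f:\ f_1\ge\dots\ge f_n,\ f_1-f_n\le1\},\qquad \mathcal V=\Big\{f:\ TV(f)=\sum_{i<n}|f_{i+1}-f_i|\le1\Big\}.$$

Gao (1995) posed this problem for stationary noise. That paper argued that Haar thresholding is both fast and minimax over $\mathcal D$ within a logarithmic factor. Its analysis treats the empirical coefficients as independent, and its risk bound uses a Besov constraint that holds on all of $\mathcal V$.

It is natural to expect that, for a general known $\Sigma$, a better dictionary or a convex program would keep both properties. After all, $\mathcal D$ is just a simplex plus the constants, and maximum likelihood is a quadratic program.

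We show that, for suitable $\Sigma$, thresholding in every dictionary of polynomial size misses the minimax rate by a power of $n$. So does every polynomial-time estimator, unless a decoding problem is easier than it is known to be. Our noise is standard white noise plus a low-rank factor term. The minimax rate over $\mathcal D$ is attained, up to logarithms, in three steps:

[1] Compute certain contrasts of $y$ that are free of the factor term, and fit them by $\ell_1$ minimization.

[2] Correct the fit by least squares over a finite net.

[3] Subtract the resulting estimate of the factor term, and keep the coarser half of the Haar levels.

Only step [2] is slow. Under the decoding conjecture, no fast procedure improves on the rate obtained by leaving it out.

Section 2 gives the constructions and results, and section 3 relates them to least squares and to earlier work.

## 2 Theoretical Results

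Fix a prime $q$ and $0<\tau<1$. For an integer $d$ put

$$L=q^d,\qquad N=L^2,\qquad n=L^{12},\qquad T=L^\tau,\qquad \sigma^2=L/T .$$

All statements are for sufficiently large $d$. Positive constants $c,C$ depend only on $q$ and $\tau$.

Let $\Gamma=\mathbb F_q^d\times\mathbb F_q^d$. For a $d\times d$ matrix $M$ over $\mathbb F_q$, let $V_M=\{(s,Ms):s\in\mathbb F_q^d\}$, and let $v_M\in\mathbb R^\Gamma$ be its indicator. The *decoding problem* is to recover a uniformly random $M$ from

$$Y=v_M+g,\qquad g\sim N(0,\sigma^2I_N). \tag{2}$$

**Conjecture H$(q,\tau)$** *No randomized polynomial-time algorithm recovers $M$ with probability at least $2/3$ for infinitely many $d$.*

Here arithmetic operations, comparisons and Gaussian draws have unit cost. Exhaustive search solves the problem in time $n^{O(\log n)}$. For $\tau>1$, the largest entry in each row of $Y$ would reveal $M$.

When $q=2$, define

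$$(Hu)(s,b)=\sum_t(-1)^{b\cdot t}u(s,t),\qquad\text{so that}\quad |Hu|^2=L|u|^2 .$$

Then $Hv_M=(-1)^{b\cdot Ms}$ is a word of the second-order Reed–Muller code of length $N$. The array $HY$ is this word sent through a Gaussian channel with signal-to-noise ratio $N^{-1+\tau/2}$ per symbol. The polynomial-time guarantees we know of stop at about $N^{-1/2}$, which is $\tau=1$. See Sidel'nikov and Pershakov (1992), Dumer (2004), and the survey of Abbe *et al* (2021).

Our unconditional bounds concern the following class. Put $c_0=(1-\tau)^2/(10^4\log q)$. A *shrinkage estimator* has the form

$$\hat f=p(y)+\sum_{j=1}^J\eta_j(\langle w_j,y\rangle),\qquad J\le n^{c_0\log n}. \tag{3}$$

Here $p$ is a polynomial map of degree at most $c_0\log n$, the $w_j$ are unit vectors, and the $\eta_j:\mathbb R\to\mathbb R^n$ are measurable with $|\eta_j(t)|\le n^{c_0\log n}(1+|t|)$. All of these may depend on $\Sigma$. The class contains all linear estimators. It also contains hard, soft and one-sided thresholding, with arbitrary nonrandom thresholds, in any orthonormal basis or polynomial-size tight frame.

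The upper bounds rest on one observation. Vectors that are small in $\ell_1$ in two incoherent bases form a set of low entropy.

**Lemma 1** *Let $G$ be a real $p\times p$ matrix, $p\ge2$, with $|G_{ij}|\le m$, and let $A,s>0$. There is a finite set $\mathcal N\subset\mathbb R^p$ with the following property. Suppose $h=Gw$ with $\|h\|_1,\|w\|_1\le A'$, and let $\xi$ be centered Gaussian with covariance at most $s^2I$. Then a point $\hat h\in\mathcal N$ nearest to $h+\xi$ satisfies*

$$E|\hat h-h|^2\le C\{(mA^2s\log p)^{2/3}+s^2\log p+(A'-A)_+^2\}.$$

**Proof:** Let $k\ge1$ be an integer and $\lambda=mA\sqrt{2\log(4p)/k}$. Form all averages of $k$ vectors, each of which is zero or $\pm A$ times a column of $G$. Soft-threshold them at level $\lambda$, and call the resulting set $\mathcal N$. It has at most $(2p+1)^k$ points.

Suppose first that $A'\le A$. Then $h$ is the mean of a random vector of the kind being averaged. By Hoeffding's inequality, some average is within $\lambda$ of $h$ in every coordinate. Its thresholded version $h^*$ satisfies $|h_i^*-h_i|\le\min(|h_i|,2\lambda)$, so $|h^*-h|^2\le2\lambda A$. If $A'>A$, apply this to $(A/A')h$, which is within $A'-A$ of $h$.

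The definition of $\hat h$ gives $|\hat h-h|\le|h^*-h|+2Z$, where

$$Z=\max_{x\in\mathcal N\setminus\{h^*\}}\frac{|\langle\xi,x-h^*\rangle|}{|x-h^*|},\qquad EZ^2\le Cs^2k\log p .$$

Take $k=\lceil(mA^2/s^2)^{2/3}(\log p)^{-1/3}\rceil$. This completes the proof.

**The noise for $\mathcal D$.** Let $q=2$, and define

$$(Fu)(s,t)=L^{-1}\sum_{s',t'}(-1)^{s\cdot t'+s'\cdot t}u(s',t').$$

The matrix $F$ is symmetric and orthogonal, its entries are $\pm1/L$, and $Fv_M=v_{M^\top}$.

Start the sample with consecutive blocks $I_0,\dots,I_{2N}$ of length $L^5$. They fit in its left half. Define $\Delta:\mathbb R^n\to\mathbb R^{2N}$ by

$$(\Delta f)_j=4L\,(\text{mean of }f\text{ on }I_{j-1}-\text{mean of }f\text{ on }I_j).$$

For $a\in\mathbb R^{2N}$, let $Ka$ be the vector that is constant on each block, vanishes from $I_{2N}$ onward, and satisfies $\Delta Ka=a$.

Divide the right half of the sample into $N$ equal intervals, indexed by $\Gamma$. Let $\psi_\gamma$ be the Haar function of interval $\gamma$, with values $\pm1$. Put

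$$\Phi_2u=\frac1{16N}\sum_\gamma(Hu)_\gamma\psi_\gamma,\qquad \Phi u=K(u,Fu)+\Phi_2u .$$

The noise is $z=\varepsilon+\Phi g$, where $\varepsilon\sim N(0,I_n)$ and $g\sim N(0,\sigma^2I_N)$ are independent.

**Theorem 1** *For this noise, $\Sigma-I$ is positive semidefinite of rank $n^{1/6}$, and $\operatorname{tr}\Sigma=n(1+o(1))$. Moreover:*

*(a) The minimax risk satisfies*

$$\frac{c\,n^{-1/3-\tau/36}}{\log n}\le\inf_{\hat f}\sup_{f\in\mathcal D}R(\hat f,f)\le C\,n^{-1/3-\tau/36}(\log n)^{2/3}.$$

*(b) Some polynomial-time estimator has $\sup_{\mathcal D}R\le Cn^{-1/3}$.*

*(c) Every shrinkage estimator has $\sup_{\mathcal D}R\ge cn^{-1/3}$.*

*(d) If H$(2,\tau)$ holds, every randomized polynomial-time estimator has $\sup_{\mathcal D}R\ge cn^{-1/3}$.*

Thus the conjecture for a single $\tau>0$, however small, gives a polynomial gap.

**The noise for $\mathcal V$.** Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\omega=e(1/q)$. For $h\in\mathbb C^\Gamma$ let $\tilde h(\lambda)=\sum_xh(x)\omega^{-\lambda\cdot x}$. Give $\lambda\in\Gamma$, with coordinates $\lambda_j\in\{0,\dots,q-1\}$, the frequency

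$$k_\lambda=N+\sum_{j=1}^{2d}\lambda_jq^{j-1}\in[N,2N),$$

and put

$$(\Theta h)_i=\frac2n\operatorname{Re}\sum_\lambda\frac{\tilde h(\lambda)\,e(k_\lambda i/n)}{e(k_\lambda/n)-1}.$$

Let $\chi(s,t)=\omega^{s\cdot t}$, and let $U$ be the operator that multiplies $\tilde h(a,b)$ by $\omega^{a\cdot b}$. Define

$$\kappa=\sup_\theta\frac1q\sum_{r=0}^{q-1}\Big|\sum_{l=0}^{q-1}e\big(l(\theta+r/q)\big)\Big|,\qquad B=\kappa^{2d},\qquad\alpha=\frac1{4BL}.$$

The geometric sum formula shows that $\kappa$ is at most an absolute constant times $\log q$. Now set

$$\Phi u=\alpha\,\Theta(I-U)(\chi u),\qquad z=\varepsilon+\Phi g.$$

Here $\varepsilon$ is as before, and $g\in\mathbb C^\Gamma$ has independent $N(0,\sigma^2)$ real and imaginary parts.

**Theorem 2** *Let $q\ge11$ be a prime so large that $\kappa^2\le q^{\tau/32}$. Then $z$ is a stationary Gaussian sequence with variance $1+o(1)$, and:*

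*(a) $\inf_{\hat f}\sup_{\mathcal V}R\le C\,n^{-1/4-5\tau/192}(\log n)^{2/3}$.*

*(b) Every shrinkage estimator has $\sup_{\mathcal V}R\ge c\,n^{-1/4-\tau/192}$.*

*(c) If H$(q,\tau)$ holds, every randomized polynomial-time estimator has $\sup_{\mathcal V}R\ge c\,n^{-1/4-\tau/192}$.*

The proofs of both theorems are in the Appendix.

**Remark:** For each $n$ the covariance is one fixed, explicit matrix that hides nothing. The difficulty therefore does not come from learning or preprocessing $\Sigma$. If the conjecture is assumed for algorithms with polynomial-size advice, the conclusions hold for estimators with such advice.

## 3 Comparisons with LS Estimator

Under white noise the isotonic least squares (Grenander) estimator attains the minimax rate $n^{-2/3}$; see Zhang (2002). Our results compare with this and with other earlier work as follows.

- **Least squares.** Ordinary and generalized least squares over $\mathcal D$ are computable in polynomial time, so Theorem 1(d) applies to them. It also applies to Gao's two-step estimator and to efficiently computed data-driven thresholds. For these procedures our bound is conditional. Chatterjee (2014) gave a convex set on which least squares is polynomially suboptimal, but there a linear estimator repairs the loss.

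- **Wavelet shrinkage.** Wang (1996) and Johnstone and Silverman (1997) obtained minimax or near-minimax thresholding rules for regular spectra, including long memory. Theorem 2(b) shows, unconditionally, that this cannot extend over $\mathcal V$ to all stationary Gaussian noises, whatever basis or polynomial-size tight frame is used.

- **Convex classes.** Efficient near-minimax estimators are known for linear functionals (Donoho, 1994), and for ellitopes and spectratopes under arbitrary designs (Juditsky and Nemirovski, 2018). Juditsky and Nemirovski (2020) introduced polyhedral estimates to go beyond those sets. Neykov (2022) attains the minimax rate over any convex set in white noise, by an intractable search. After whitening, Theorem 1(d) is a statement about a linear model with a known design. It rules out, under H$(2,\tau)$, a general efficient near-minimax method even for a simplex plus a line.

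- **Computational gaps.** The gaps of Berthet and Rigollet (2013) and Zhang, Wainwright and Jordan (2014) arise from nonconvex sparsity constraints. Kelner *et al* (2021) prove lower bounds for preconditioned Lasso programs under such constraints. We know of no earlier gap of this kind for isotonic regression on the line.

- **Methods.** The $v_M$ are extremals of the uncertainty principle of Donoho and Stark (1989). Lemma 1 uses Maurey's sampling method (Pisier, 1981). The Hermite calculation below follows the low-degree method (Kunisky *et al*, 2019; Schramm and Wein, 2022). Bounding single contrasts through pairwise correlations is in the spirit of Feldman *et al* (2017).

Two questions remain open. We do not prove a gap for the class $\mathcal D$ and stationary noise simultaneously. Nor do we derive H$(q,\tau)$ from a more standard assumption such as planted clique. The exponents have not been optimized.

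## 4 Appendix

Both theorems use one lower bound. In it, $z=\varepsilon+\Phi g$, where $\Phi$ is real-linear on $\mathbb R^\Gamma$ or $\mathbb C^\Gamma$, and $g$ has independent $N(0,\sigma^2)$ real coordinates.

**Lemma 2** *Let $\mathcal F\subset\mathbb R^n$. Suppose that a vector $f^0$, a linear map $\Psi:\mathbb R^n\to\mathbb R^\Gamma$ and a number $\rho>0$ satisfy:*

*(i) $f^0\in\mathcal F$, and $f^0+\Phi v_M\in\mathcal F$ for all $M$.*

*(ii) $|\Psi f|^2\le(L/\rho)|f|^2/n$ for all $f$.*

*(iii) For all but a fraction $o(1)$ of the matrices $M$, the vector $p_M=\Psi\Phi v_M$ has at most $2L$ nonzero entries, is nonnegative on $V_M$, and equals $1$ on at least $7L/8$ points of $V_M$.*

*(iv) $f^0,\Phi,\Psi$ are computable in polynomial time and have norms at most $n^C$.*

*Then every shrinkage estimator has $\sup_{\mathcal F}R\ge\rho/320$. Under H$(q,\tau)$, so does every randomized polynomial-time estimator.*

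**Proof:** Suppose $\sup_{\mathcal F}R<\rho/320$, and put $G=\Psi(\hat f-f^0)$. Write $E_0$ and $E_M$ for expectation under the signals $f^0$ and $f^0+\Phi v_M$. By (i) and (ii),

$$E_0|G|^2\le L/320,\qquad E_M|G-p_M|^2\le L/320. \tag{4}$$

*Polynomial-time estimators.* Given $Y$ from (2), form $y=f^0+\Phi Y+\varepsilon$. In the complex case, first add an independent imaginary noise part to $Y$. Then $y$ follows (1) exactly, with signal $f^0+\Phi v_M$.

With probability at least $0.9$ we have $|G-p_M|^2\le L/32$. In that case at most $L/8$ coordinates are in error by $1/2$ or more. If $M$ satisfies (iii), the set $S=\{G\ge1/2\}$ then has at most $3L$ points, and at least $3L/4$ of them lie in $V_M$.

Draw $d$ points uniformly from $S$. A proper subspace of $V_M$ has at most $L/2$ points. So each draw lies in $V_M$, outside the span of the earlier successful draws, with conditional probability at least $1/12$. The points therefore span $V_M$ with probability at least $12^{-d}\ge L^{-4}$. Repeating this $L^5$ times gives a list of matrices that contains $M$ with probability $1-o(1)$.

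Output the listed $M'$ that maximizes $\langle Y,v_{M'}\rangle$. For $M'\ne M$ we have $|v_M-v_{M'}|^2\ge L$. Hence the probability that any wrong matrix scores as high as $M$ is at most $q^{d^2}\exp(-T/8)=o(1)$. We have decoded with probability $0.9-o(1)$ in polynomial time. Under H$(q,\tau)$ this is possible for only finitely many $d$.

*Shrinkage estimators.* Let $\theta=v_M/\sqrt L$, and let $\theta'$ come from an independent uniform matrix $M'$. Then $\langle\theta,\theta'\rangle=q^j/L$, where $j=\dim\ker(M-M')$.

There are at most $4q^{j(d-j)}$ subspaces of dimension $j$, and each lies in the kernel with probability $q^{-jd}$. Thus, for every integer $t\ge1$,

$$E\langle\theta,\theta'\rangle^t\le4L^{-t}\sum_{j\ge0}q^{tj-j^2}\le12L^{-t}q^{t^2/4}. \tag{5}$$

Write $y=f^0+\sigma\Phi\xi_1+\xi_2$. The vector $\xi=(\xi_1,\xi_2)$ is standard Gaussian under $E_0$, and it is shifted by $\sqrt T\theta$ under $E_M$. Each $\langle w_j,y\rangle$ is an affine function of $\langle\bar w_j,\xi\rangle$ for some unit vector $\bar w_j$. Put

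$$k=\lfloor(1-\tau)d/2\rfloor,\qquad r=L^{-(1-\tau)/4}.$$

The choice of $c_0$ gives $k\ge c_0\log n$ and $r^k\le n^{-4c_0\log n}$.

For a unit vector $w$, (5) yields

$$E\langle w,\theta\rangle^{2k}\le|E\theta^{\otimes2k}|=\big(E\langle\theta,\theta'\rangle^{2k}\big)^{1/2}\le4L^{-k}q^{k^2/2}.$$

Since $T/(r^2L)=r^2$ and $q^{k/2}\le1/r$, Markov's inequality gives

$$P\big(\sqrt T|\langle w,\theta\rangle|>r\big)\le4r^k .$$

Call $M$ *good* if it satisfies (iii) and $\sqrt T|\langle\bar w_j,\theta\rangle|\le r$ for every $j$. A fraction $1-o(1)$ of all matrices are good. For good $M$, (4) and (iii) imply

$$\langle E_MG,\theta\rangle\ge\big(7/8-320^{-1/2}\big)\sqrt L\ge\tfrac34\sqrt L. \tag{6}$$

Expand $G$ in orthonormal Hermite polynomials of $\xi$. This gives tensors $G_t$ of order $t+1$ such that

$$\sum_t|G_t|^2=E_0|G|^2,\qquad \langle E_MG,\theta\rangle=\sum_{t\ge0}\Big(\frac{T^t}{t!}\Big)^{1/2}\langle G_t,\theta^{\otimes(t+1)}\rangle. \tag{7}$$

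For $t\le k$ we have $Tq^{(t+1)/4}\le L$, so (5) gives $T^tE\langle\theta,\theta'\rangle^{t+1}\le12/T$. The inner products are nonnegative. Conditioning both matrices to be good therefore multiplies this bound by at most $4$. By Cauchy–Schwarz and (4), the terms $t\le k$ of (7), averaged over good $M$, total at most $C\sqrt{L/T}$.

The polynomial $p$ contributes nothing to the terms $t>k$. The $j$th summand of (3) contributes $b_{j,t}\otimes\bar w_j^{\otimes t}$ to $G_t$. By (iv) and the growth condition on $\eta_j$,

$$\Big(\sum_t|b_{j,t}|^2\Big)^{1/2}\le n^{C+c_0\log n}.$$

For good $M$, the terms $t>k$ of (7) thus total at most $Jn^{C+c_0\log n}r^k=o(1)$.

So the left side of (6), averaged over good $M$, is $o(\sqrt L)$. This contradiction proves the Lemma.

For the upper bounds, let $\mathcal A$ average a vector over consecutive blocks of length $\sqrt n$. It is an orthogonal projection, and $E|\mathcal A\varepsilon|^2=\sqrt n$. For $f\in\mathcal V$ the oscillations on the blocks sum to at most one, so $|\mathcal Af-f|^2\le\sqrt n$. Hence, for any random vector $\zeta$,

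$$R\big(\mathcal A(f+\varepsilon+\zeta),f\big)\le6L^{-6}+3n^{-1}E|\zeta|^2. \tag{8}$$

**Proof of Theorem 1:** Put $\rho=L^{-4}/512=n^{-1/3}/512$. The definition of $\Phi_2$ gives

$$n^{-1}|\Phi_2u|^2=\rho|u|^2/L. \tag{9}$$

The vector $K(g,Fg)$ has at most $3L^7$ nonzero entries. Each is $(4L)^{-1}$ times a partial sum of $(g,Fg)$, and so has standard deviation at most $\sigma/2$. Therefore

$$n^{-1}E|K(g,Fg)|^2\le L^{-4}/T. \tag{10}$$

The assertions about $\Sigma=I+\sigma^2\Phi\Phi^\top$ follow from (9) and (10).

Let $f^0$ vanish on the left half of the sample and drop by $1/(8N)$ at the start of each of the $2N$ half-intervals on the right. If $\|Hu\|_\infty\le1$, adding $\Phi_2u$ changes each drop by at most $1/(8N)$. Consequently

$$f^0+Ka+\Phi_2u\in\mathcal D\quad\text{whenever}\quad a\ge0,\ \ \|a\|_1\le2L,\ \ \|Hu\|_\infty\le1. \tag{11}$$

*Parts (c) and (d).* We have $(v_M,Fv_M)=(v_M,v_{M^\top})$ and $\|Hv_M\|_\infty=1$. So (11) gives condition (i) of Lemma 2. Let $\Psi$ be the pseudo-inverse of $\Phi_2$. Then (9) gives (ii). The ranges of $K$ and $\Phi_2$ are orthogonal, so $\Psi\Phi=I$, which gives (iii). Condition (iv) is clear, and Lemma 2 applies.

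*Upper bound in (a), and part (b).* Let $f\in\mathcal D$, and write $(u,w)=\Delta f+\Delta\varepsilon$. We observe

$$(X,W)=\Delta y=(u+g,\ w+Fg).$$

Monotonicity gives $\|\Delta f\|_1\le4L$. The $2N$ entries of $\Delta\varepsilon$ have variance $32L^{-3}$, so $E\|\Delta\varepsilon\|_1^4\le CL^2$.

The vector $b=W-FX=w-Fu$ does not involve $g$. In step [1], choose $u^0$ as a function of $b$ so that it minimizes $\|x\|_1+\|Fx+b\|_1$ to within $L$. This takes polynomial time.

Put $h=u-u^0$, which is independent of $g$. Comparison with $x=u$ shows that

$$\|h\|_1+\|Fh\|_1\le A':=9L+2\|\Delta\varepsilon\|_1,\qquad E(A'-10L)_+^2\le16L^{-2}E\|\Delta\varepsilon\|_1^4\le C .$$

In step [2], apply Lemma 1 to $X-u^0=h+g$, conditionally on $\varepsilon$. Since $h=F(Fh)$, we may take $G=F$, $m=1/L$, $A=10L$ and $s=\sigma$. We obtain

$$E|\hat h-h|^2\le CLT^{-1/3}(\log n)^{2/3}.$$

In step [3], put $\hat g=X-u^0-\hat h$ and $\hat f=\mathcal A(y-\Phi_2\hat g)$. As $g-\hat g=\hat h-h$, the bounds (8)–(10) give

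$$R(\hat f,f)\le C\big\{L^{-6}+L^{-4}/T+L^{-5}E|\hat h-h|^2\big\}.$$

Since $T^{1/3}=n^{\tau/36}$, this is the upper bound in (a).

For (b), take $\hat h=0$. We have $\|h\|_\infty\le\|Fh\|_1/L$, so $E|h|^2\le E(A')^2/L\le CL$. The last display then gives $R\le CL^{-4}$.

*Lower bound in (a).* Let $k$ be the least integer with $8^k\ge T$. Write $s=(s',s'')$ with $s'\in\mathbb F_2^k$, and similarly for $t$. Let $\iota(s,t)=1_{\{t''=0\}}$. For a $2^k\times2^k$ array of signs $\xi$, put

$$u_\xi(s,t)=\beta\,\xi(s',t')\,\iota(s,t),\qquad\beta=c_12^{-k}/\sqrt d .$$

Then

$$(Fu_\xi)(s,t)=\beta2^{-k}\iota(s,t)\sum_{a,b\in\mathbb F_2^k}(-1)^{s'\cdot b+a\cdot t'}\xi(a,b).$$

Each entry of $Hu_\xi$ is $\beta$ times a sum of $2^k$ signs. If $c_1$ is a small constant, Hoeffding's inequality and a union bound show that at least half of all $\xi$ satisfy, entrywise,

$$|u_\xi|\le2^{-k-1}\iota,\qquad|Fu_\xi|\le2^{-k-1}\iota,\qquad|Hu_\xi|\le1.$$

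Let $a^0=2^{-k-1}(\iota,\iota)$, so that $\|a^0\|_1=L$. By (11), $f^0+Ka^0+\Phi u_\xi\in\mathcal D$ for all such $\xi$.

A greedy selection finds $\exp(c4^k)$ of them, any two of which differ in at least an eighth of their entries. By (9), the corresponding signals are at mutual loss at least $\rho2^k\beta^2/2$.

The data are a randomized function of $u_\xi+g$. So the pairwise Kullback–Leibler divergences are at most $2T2^k\beta^2\le2c_1^24^k/d=o(4^k)$. Fano's inequality now bounds the minimax risk below by

$$c\rho2^k\beta^2\ge c\rho T^{-1/3}/\log n .$$

This completes the proof of Theorem 1.

For Theorem 2 we must pass between $\Gamma$ and the cyclic group of order $n$. Define $\Omega:\mathbb R^n\to\mathbb C^\Gamma$ by

$$\widetilde{\Omega f}(\lambda)=\big(e(k_\lambda/n)-1\big)\sum_if_i\,e(-k_\lambda i/n).$$

**Lemma 3** *We have $\Omega\Theta=I$, and*

$$n^{-1}|\Theta h|^2\le\frac{|h|^2}{8N},\qquad|\Omega f|^2\le16\pi^2N\frac{|f|^2}n,$$

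$$TV(\Theta h)\le2B\|h\|_1,\qquad\|\Omega f\|_1\le2B\,TV(f).$$

**Proof:** The frequencies $\pm k_\lambda$ are distinct modulo $n$, and $4N/n\le|e(k_\lambda/n)-1|\le4\pi N/n$. The first three claims follow from Parseval's identity.

Let $\delta_x$ be the unit vector at $x\in\Gamma$. For $|\nu|=1$, the $i$th increment of $\Theta(\nu\delta_x)$ has absolute value at most

$$\frac2n\prod_{j=1}^{2d}\phi_j(q^{j-1}i/n),\qquad\text{where }\ \phi_j(\theta)=\Big|\sum_{l=0}^{q-1}e\big(l(\theta-x_j/q)\big)\Big| .$$

Replacing $i$ by $i+rn/q^j$ shifts the argument of $\phi_j$ by $r/q$ and leaves all later factors unchanged. Average over $r=0,\dots,q-1$, for $j=1,2,\dots,2d$ in turn. This shows that the mean of the product over $i$ modulo $n$ is at most $\kappa^{2d}=B$. The fourth claim follows by linearity.

Finally, let $\mu_i=f_{i+1}-f_i$, with indices taken modulo $n$. Then $\|\mu\|_1\le2TV(f)$ and $\widetilde{\Omega f}(\lambda)=\sum_i\mu_i\,e(-k_\lambda i/n)$. The inverse transform on $\Gamma$ of $\lambda\mapsto e(-k_\lambda i/n)$ has modulus $\prod_jq^{-1}\phi_j(q^{j-1}i/n)$ at $x$. Its sum over $x$ is at most $B$. This proves the last claim.

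**Proof of Theorem 2:** The transform of $\chi g$ has independent circular Gaussian entries. So $\Phi g$ is a sum of sinusoids with independent circular Gaussian amplitudes, and is stationary. By Lemma 3 its variance is at most $\alpha^2\sigma^2=o(1)$. The assumption on $q$ says that $B\le L^{\tau/32}$.

Summing characters shows that, for $1\le j<q$, the operator $U^j$ is convolution with a kernel of modulus $1/L$. For $j=1$ the kernel is $\bar\chi/L$. Therefore

$$U(\chi v_M)(s,t)=L^{-1}\omega^{-s\cdot t}\sum_{s'}\omega^{s'\cdot(M^\top s+t)}=(\bar\chi\,v_{-M^\top})(s,t). \tag{12}$$

*Parts (b) and (c).* Take $f^0=0$ and $\Psi f=\alpha^{-1}\operatorname{Re}(\bar\chi\,\Omega f)$. By (12) and Lemma 3, $TV(\Phi v_M)\le2B\alpha\cdot2L=1$, which is condition (i) of Lemma 2. Lemma 3 also gives (ii), with

$$\rho=\frac1{256\pi^2B^2L^3}\ge c\,n^{-1/4-\tau/192}.$$

By (12), $p_M=v_M-\operatorname{Re}(\bar\chi^2)\,v_{-M^\top}$. Unless $M=-M^\top$, the two subspaces share at most $L/q\le L/8$ points. This gives (iii), and (iv) is clear. Lemma 2 applies.

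*Part (a).* Let $P=q^{-1}\sum_{j=0}^{q-1}U^j$. It is the projection onto the frequencies $(a,b)$ with $a\cdot b=0$, and $P(I-U)=0$. For $f\in\mathcal V$ we observe

$$X=\Omega y=u+\xi,\qquad u=\Omega f+\Omega\varepsilon,\qquad\xi=\alpha(I-U)(\chi g).$$

Lemma 3 gives $\|\Omega f\|_1\le2B$. Also

$$E\|\Omega\varepsilon\|_1^2\le N\,E|\Omega\varepsilon|^2=\sum_\lambda E|\widetilde{\Omega\varepsilon}(\lambda)|^2\le CN^3/n=CL^{-6}.$$

The vector $PX=Pu$ does not involve $g$. As a function of it, choose $u^0$ to minimize $\|x\|_1$ subject to $Px=PX$. Put $h=u-u^0$. Then $h$ is independent of $g$, and

$$\|h\|_1\le4B+2\|\Omega\varepsilon\|_1,\qquad Ph=0 .$$

The second relation says that $h=Gh$ for $G=-\sum_{j=1}^{q-1}U^j$, a matrix with entries of modulus at most $q/L$.

Identify $\mathbb C^\Gamma$ with $\mathbb R^{2N}$, which increases $\ell_1$ norms by a factor of at most $\sqrt2$. Apply Lemma 1 to $X-u^0=h+\xi$, conditionally on $\varepsilon$, with

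$$m=q/L,\qquad A=6B,\qquad s^2=4\alpha^2\sigma^2=\frac1{4B^2LT}.$$

Here $(A'-A)_+\le3\|\Omega\varepsilon\|_1$, so

$$E|\hat h-h|^2\le CB^{2/3}L^{-1}T^{-1/3}(\log n)^{2/3}.$$

Put $\hat f=\mathcal A\big(y-\Theta(X-u^0-\hat h)\big)$. Since $\Theta\xi=\Phi g$, this equals $\mathcal A\big(f+\varepsilon+\Theta(\hat h-h)\big)$. By (8) and Lemma 3,

$$R(\hat f,f)\le C\big\{L^{-6}+N^{-1}E|\hat h-h|^2\big\}\le CL^{-3-5\tau/16}(\log n)^{2/3}.$$

As $L=n^{1/12}$, this is (a). This completes the proof of Theorem 2.
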